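\documentclass{article}
\usepackage{amsmath,amssymb,stmaryrd,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\Aut}{\mathrm{Aut}}
\newcommand{\TF}{\mathrm{TF}}
\newcommand{\Area}{\mathrm{Area}}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\ODR}{\mathrm{OD}(\R)}
\newcommand{\sett}{\mathbf{Set}}
\newcommand{\bv}[1]{\llbracket #1 \rrbracket}

\title{Redundancy, the Classification Problem,\\ and Abelian Groups of Rank Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
McAllester proposes that a self-taught mathematical system should aim to list the instances of a concept up to isomorphism, working in set-theoretic type theory. We ask how often such a list must repeat itself. Torsion-free abelian groups of rank one can always be listed without repetition. After $\aleph_1$ random reals are added to any model of set theory, every definable list of the groups of rank two contains some group infinitely often. In the same model every positive integer is the exact number of repetitions needed for some concept. For a class of $p$-local groups of rank two with an area form, $p$ odd, the number is the largest power of two dividing $(p-1)/2$. That class can therefore be classified there exactly when $p\equiv 3 \pmod 4$. The upper bounds hold in every model. The lower bounds are consistency results, and they allow real and ordinal parameters and representatives with arbitrary underlying sets.
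\end{abstract}

\section{Introduction}

Finite sets, finite fields and closed surfaces are each classified by a list in which every instance appears once up to isomorphism. McAllester \cite{MZ} proposes the search for such lists as the objective of a MathZero, a system that would teach itself mathematics. He supplies a type theory for the purpose and proves two things about it: every term respects isomorphism, and every class is cryptomorphic to a class of Bourbaki-style structures. Classification asks for one further reduction, from structures to indices. We show that this last step can fail, and for several concepts we determine exactly how much it can fail by.

An index such as a number, an ordinal or a set of reals has no symmetries. We therefore take an \emph{enumeration} of a concept to be a term that maps a class of rigid structures onto the concept, up to isomorphism. The \emph{redundancy} of a concept is the least possible bound on the number of non-isomorphic indices that produce the same instance. A concept has a \emph{classification} if its redundancy is one. Complete invariants can always be defined, by Scott's trick \cite{Scott}. The difficulty lies in returning from an invariant to an instance, as in the normal form problem of Blass and Gurevich \cite{BG}.

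Our main result is the following table. Here $\TF_r$ is the class of torsion-free abelian groups of rank $r$, and $\Area_p$ and $\Vol_m$ are classes of such groups with an area or volume structure, defined in section~\ref{sec:examples}. We write $h_p$ for the largest power of two dividing $(p-1)/2$.
\begin{center}
\begin{tabular}{l|c}
concept & redundancy\\ \hline
$\TF_1$ & $1$\\
$\TF_r$, $r\geq 2$ & $\aleph_0$\\
$\Area_p$, $p$ an odd prime & $h_p$\\
$\Vol_m$, $m\geq 3$ & $m$
\end{tabular}
\end{center}
Each entry is an upper bound in every model of set theory. Each is exact after adding $\aleph_1$ random reals. Some such assumption is needed, since in G\"odel's constructible universe $\TF_r$ has a classification. Thus the standard axioms, if consistent, do not decide whether the groups of rank two can be classified.

The closest earlier work is that of Hodges and Shelah \cite{HS1,HS2}, which follows Friedman \cite{Fr} and is continued in \cite{AGS}. They give models in which constructions such as algebraic closure cannot be defined over a given structure. The elements of that structure are generic sets. Attaching their transitive closure, as in \cite[section 3]{HS2}, yields a class of uncountable structures with no classification. So the consistency of an unclassifiable concept follows from their work. We also borrow their idea of extracting a splitting from the action of forcing automorphisms on names. What is new here, to our knowledge, is failure for a classical class of countable structures, the threshold between ranks one and two, and the exact bounds on repetition. A different obstruction for countable structures is given by Saarinen, V\"a\"an\"anen and Woodin \cite{SVW}. It concerns hereditarily ordinal definable copies, while we put no condition on the elements of a copy.

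The groups of rank one were classified by Baer \cite{Baer}. Hjorth \cite{Hj} and Thomas \cite{Th} showed that the Borel complexity of isomorphism increases with the rank. Borel complexity does not by itself obstruct classification in our sense, because a class of rigid structures enumerates itself however complicated it is. Our obstruction is that isomorphisms cannot be chosen coherently. For measured groupoids this is a splitting problem, which always has a solution when the orbit relation is treeable \cite[Proposition 6.5]{PSV}. We compute the obstruction using the superrigidity theorem of Drimbe, Ioana and Peterson \cite{DIP}. Superrigidity for $p$-adic actions has been applied to the same groups, for other purposes, by Thomas and Coskey; see \cite{Co}.

Section~\ref{sec:overview} gives the definitions and the upper bounds. Section~\ref{sec:cocycles} turns an enumeration in the random extension into a measurable cocycle in the ground model. Section~\ref{sec:lower} restricts the possible cocycles and proves the lower bounds.

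\section{An Overview of the Classification Problem}
\label{sec:overview}

This section defines enumerations, introduces the concepts in the table, and enumerates each of them.

\subsection{Concepts and Enumerations}
\label{sec:concepts}

We work in ZFC with an inaccessible cardinal $\kappa$, which supplies the Grothendieck universe of \cite{MZ}. Tags on values are suppressed. A \emph{concept} is a closed structure class
$$\textstyle\sum_{s_1:\sett}\cdots\sum_{s_k:\sett}\;\tau,$$
where the set expression $\tau$ includes any axioms. By \cite[section 2.4]{MZ}, every closed class is cryptomorphic to a concept. An isomorphism is a system of bijections between carriers that preserves the structure. A \emph{copy} of an instance is any instance isomorphic to it. A concept is \emph{rigid} if none of its instances has a nontrivial automorphism.

\begin{definition}
An enumeration of a concept $\sigma$ consists of a rigid concept $\rho$ and a term $e[u]$, with $u:\rho\models e[u]:\sigma$, such that every instance of $\sigma$ is isomorphic to some value of $e$. The multiplicity of an instance $M$ is the number of isomorphism classes of $u$ with $e[u]\cong M$. The redundancy of $\sigma$ is the least cardinal that bounds all multiplicities in some enumeration of $\sigma$.
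\end{definition}

For example, forgetting the order on a finite linear order enumerates the finite sets with multiplicity one. The isomorphism classes of indices are the natural numbers. Without the rigidity requirement the identity term would classify everything.

We call an object $\ODR$ if it is definable in set theory from ordinals and a real. The lower bounds use only three properties of the language.
\begin{itemize}
\item[(L1)] The meaning of each expression is $\ODR$. For the language of \cite{MZ} it is definable from $\kappa$.
\item[(L2)] An instance of a concept can be transported along any bijections of its carriers, and the result is again an instance. This follows from the bijectivity and commutation lemmas of \cite{MZ}.
\item[(L3)] Terms send isomorphic arguments to isomorphic values. This is the congruence theorem of \cite{MZ}.
\end{itemize}
The bounds therefore survive any extension of the language that keeps these properties.

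\subsection{The Examples}
\label{sec:examples}

A formula of the type theory may quantify over functions, relations and auxiliary structures, such as a copy of $\mathbb N$ or $\Q$ specified by its second-order axioms. All the conditions in this section and the next can be expressed in that way. We treat $\TF_r$ as a subclass of the class Group of \cite{MZ}.

For an odd prime $p$, an instance of $\Area_p$ is a pair $(A,R)$ satisfying the following conditions.
\begin{itemize}
\item $A$ is in $\TF_2$, $qA=A$ for all primes $q\neq p$, and $|A/pA|=p$.
\item $R$ is nonempty and equals $\omega^{-1}(1)$ for some alternating bilinear form $\omega:A^2\to\Q$.
\item The only automorphisms of $(A,R)$ are $\pm1$.
\end{itemize}

Let $7^{\Z}$ be the multiplicative group generated by $7$. For $m\ge3$, an instance of $\Vol_m$ is a triple $(A,P,R)$ satisfying the following conditions.
\begin{itemize}
\item $A$ is in $\TF_m$ and $P\subseteq A$.
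\item $R$ is nonempty and equals $\omega^{-1}(7^{\Z})$ for some alternating $m$-linear form $\omega:A^m\to\Q$.
\item The automorphisms of $(A,P,R)$ are exactly the multiplications by elements of $7^{\Z}$.
\end{itemize}
Section~\ref{sec:families} exhibits instances of both concepts.

\subsection{Frames and Upper Bounds}

\begin{theorem}[Upper Bounds]
\label{thm:upper}
The redundancy of each concept in the table is at most the value shown.
\end{theorem}

\begin{proof}
For each instance $M$ we specify a nonempty set of \emph{frames} on which $\Aut(M)$ acts freely. A frame will be a relation on $M$ or a tuple of its elements. The instances expanded by a frame form a rigid concept, and forgetting the frame is a term. In this enumeration the multiplicity of $M$ is the number of orbits of frames.

For $A$ in $\TF_1$, let $S$ be the set of primes $q$ with $qA=A$. Every automorphism is multiplication by a rational $i/j$ in lowest terms. In that case $iA=jA$ and $A=iA+jA$, so $iA=jA=A$. Hence $\Aut(A)$ is generated by $-1$ and $S$. We get $\Q^\times=\Aut(A)\times U$, where $U$ is generated by the primes outside $S$. It follows that $\Aut(A)$ acts freely and transitively on the $U$-orbits in $(A\otimes\Q)\setminus\{0\}$. In particular every such orbit meets $A$. Take the intersections of these orbits with $A$ as frames.

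For $\TF_r$, take the independent $r$-tuples as frames. There are countably many.

For $\Area_p$, let $H$ be the largest subgroup of odd order in $\mathbb F_p^\times$. It has $2h_p$ orbits on $(A/pA)\setminus\{0\}$. Take their preimages in $A$ as frames. Since $-1\notin H$, the group $\{\pm1\}$ acts freely on the frames, with $h_p$ orbits.

For $\Vol_m$, any two nonzero alternating $m$-linear forms on $A$ are proportional. So the forms that define $R$ are $7^j\omega$ for $j\in\Z$. Each takes the value $1$, because $R$ is nonempty and $7A=A$. Take the relations $\omega^{-1}(7^j)$ as frames. Multiplication by $7$ shifts $j$ by $m$, so the action is free with $m$ orbits.
\end{proof}

If every set is constructible, then $\TF_r$ has redundancy one. An independent $r$-tuple identifies $A$ with a subgroup of $\Q^r$. Keep only the tuples for which this subgroup is least in the constructible order, which on such subgroups is definable in second-order arithmetic. The group $\Aut(A)$ acts transitively on the tuples that remain.

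\section{From Enumerations to Cocycles}
\label{sec:cocycles}

Section~\ref{sec:canonical} replaces an enumeration by a definable choice of copies. Section~\ref{sec:families} constructs families of instances parameterized by probability spaces. Section~\ref{sec:splitting} applies the choice of copies to a random member of a family.

\subsection{The Canonical Copy Lemma}
\label{sec:canonical}

\begin{definition}
A selector for $\sigma$ is a function $F$ that assigns to each instance $M$ a nonempty set of copies of $M$, with $F(M)=F(M')$ whenever $M\cong M'$.
\end{definition}

\begin{lemma}[Canonical Copy Lemma]
Every enumeration of $\sigma$ gives an $\ODR$ selector $F$ such that $|F(M)|$ is at most the multiplicity of $M$, for every $M$.
\end{lemma}

\begin{proof}
Let $u$ be an instance of $\rho$, and let $a$ be an element of one of its carriers. Consider the pairs $(u',a')$ for which some isomorphism $u\to u'$ takes $a$ to $a'$. Let $[u,a]$ be the set of those of least rank. Since $u$ is rigid, the map $a\mapsto[u,a]$ is injective on each carrier. By (L2) we can transport $u$ along these maps to obtain a copy $u^\natural$.

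If $g:u\to v$ is an isomorphism, then $[v,g(a)]=[u,a]$, and so $v^\natural=u^\natural$. Put
$$F(M)=\{e[u^\natural]\;:\;e[u]\cong M\}.$$
By (L3) this is a set of copies of $M$, and each isomorphism class of indices contributes at most one. By (L1) the function $F$ is $\ODR$.
\end{proof}

\subsection{Three Families of Instances}
\label{sec:families}

The groups below come from the classical description of Kurosh and Malcev; see \cite{Co}. Write $\Z_p$ for the $p$-adic integers and $\Z_{(p)}=\Z_p\cap\Q$. For $r\geq2$, let $\mathcal P$ be the set of linear forms $\lambda:\Q_p^r\to\Q_p$ with $\lambda(\Z_p^r)=\Z_p$. We give $\mathcal P$ the probability measure obtained by restricting and normalizing Haar measure. The group $\GL_r(\Z_p)$ acts on $\mathcal P$ by $\gamma\cdot\lambda=\lambda\gamma^{-1}$ and preserves this measure. The subgroup $\SL_r(\Z_p)$ acts transitively, so its dense subgroup $\SL_r(\Z)$ acts ergodically. Define
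$$A_\lambda=\{a\in\Q^r:\lambda(a)\in\Z_p\}.$$
This is a $\Z_{(p)}$-module containing $\Z^r$, and $\lambda$ induces an isomorphism $A_\lambda/pA_\lambda\cong\mathbb F_p$. For $\gamma\in\GL_r(\Z_{(p)})$ we have $\gamma A_\lambda=A_{\gamma\cdot\lambda}$.

Call $\lambda$ \emph{typical} if it is injective on $\Q^r$ and $\lambda g\notin\Q_p\lambda$ for every nonscalar $g\in\GL_r(\Q)$. The other forms lie in countably many proper subspaces. So the typical forms make up a conull Borel set, which is invariant under $\GL_r(\Z_{(p)})$.

\begin{lemma}
\label{lem:typical}
If $\lambda$ is typical, then $\Aut(A_\lambda)$ is the group $\Z_{(p)}^\times$ of scalars, and $A_\lambda$ has no nonzero divisible subgroup.
\end{lemma}

\begin{proof}
An automorphism is the restriction of some $g\in\GL_r(\Q)$. The closure of $A_\lambda$ in $\Q_p^r$ is $\lambda^{-1}(\Z_p)$, and the largest linear subspace in this closure is $\ker\lambda$. So $g$ preserves $\ker\lambda$. Then $\lambda g\in\Q_p\lambda$, and $g$ is a scalar. A scalar preserves $A_\lambda$ exactly when it is a $p$-adic unit. Finally, an element divisible by every power of $p$ lies in $\ker\lambda\cap\Q^r=\{0\}$.
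\end{proof}

Each of our families consists of a quotient $X$ of $\mathcal P$, a countable matrix group $\Gamma$, a group of scalars $C\leq\Gamma$, and a structure $M_x$ for each $x=[\lambda]$ in $X$.
\begin{itemize}
\item \textbf{The plain family.} Take $r=2$, $p=3$, $X=\mathcal P/\Z_3^\times$, $\Gamma=\GL_2(\Z_{(3)})$ and $C=\Z_{(3)}^\times$. Let $M_x=A_\lambda$.
\item \textbf{The area family.} Take $r=2$, $p$ odd, $X=\mathcal P/\Z_p^\times$, $\Gamma=\SL_2(\Z_{(p)})$ and $C=\{\pm1\}$. Let $M_x$ be $A_\lambda$ with the relation $\det(a_1,a_2)=1$.
\item \textbf{The volume family.} Take $r=m\geq3$, $p=3$, $X=\mathcal P/(1+3\Z_3)$,
$$\Gamma=\{\gamma\in\GL_m(\Z[1/7]):\det\gamma\in7^\Z\}$$
and $C=7^\Z$. Let $M_x$ be $A_\lambda$ with the subset defined by $\lambda(a)\equiv1\pmod 3$ and the relation $\det(a_1,\dots,a_m)\in7^\Z$.
\end{itemize}
In each case $\Gamma$ acts ergodically on $X$ and preserves the measure. The central subgroup $C$ acts trivially on $X$. Every $\gamma\in\Gamma$ is an isomorphism $M_x\to M_{\gamma x}$.

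For typical $x$, lemma~\ref{lem:typical} gives $\Aut(M_x)=C$. In the area family this is because a scalar $c$ must satisfy $c^2=1$. In the volume family it must satisfy $c^m\in7^\Z$ and $c\equiv1\pmod3$, which together say that $c\in7^\Z$. So the typical members of the three families are instances of $\TF_2$, $\Area_p$ and $\Vol_m$ respectively.

\subsection{The Splitting Lemma}
\label{sec:splitting}

A \emph{cocycle} into a countable group $\Delta$ is a measurable map $w:\Gamma\times X\to\Delta$ with
$$w(\gamma\delta,x)=w(\gamma,\delta x)\,w(\delta,x)$$
almost everywhere. It is \emph{cohomologous} to $\phi(\gamma x)^{-1}w(\gamma,x)\phi(x)$ for every measurable $\phi:X\to\Delta$.

Write $[n]=\{1,\dots,n\}$, and let $C$ act on $[n]\times C$ by translation in the second coordinate. Let $\Delta_n$ be the group of permutations of $[n]\times C$ that commute with this action. It is the countable group $C^n\rtimes\mathrm{Sym}(n)$, and it contains $C$ as the translations.

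\begin{definition}
A splitting of degree $n\geq 1$ for a family is a cocycle $w:\Gamma\times X\to\Delta_n$ such that $w(c,x)=c$ for all $c\in C$ and almost all $x$.
\end{definition}

By a \emph{random extension} we mean a generic extension of an arbitrary ground model by the measure algebra of $2^{\omega_1}$. The cardinal $\kappa$ remains inaccessible. We use the standard facts about Boolean-valued models and measure algebras \cite{Jech}. In the extension $X$ and typicality are reinterpreted, while $\Gamma$, $C$ and $\Delta_n$ do not change.

\begin{lemma}[Splitting Lemma]
Fix one of the three families. Suppose that, in a random extension, an $\ODR$ function $F$ assigns to each typical $x$ a finite nonempty set of copies of $M_x$. Suppose also that $F(\gamma x)=F(x)$ for all $\gamma\in\Gamma$. Then for some typical $x$ the ground model contains a splitting of degree $|F(x)|$.
\end{lemma}

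\begin{proof}
Since $X$ is an atomless standard probability space, we can present the forcing as the measure algebra of $\Omega=X^{\omega_1}$. Let $\dot F$ name the object defined by the given formula from the given ordinals and a name $\dot s$ for the real parameter. Take a condition $b_0$ in the generic filter that forces the hypotheses on $\dot F$. We may assume that $b_0$ and $\dot s$ depend on only countably many coordinates. Choose some other coordinate, and let $\dot x$ name the random point there. It is forced to be typical.

Let $\Gamma$ act on $\Omega$ through this coordinate. For a name $\theta$, let $\theta^\gamma$ be its image under the automorphism $b\mapsto\gamma^{-1}b$ of the algebra. Then $(\theta^\gamma)^\delta=\theta^{\gamma\delta}$. It is forced that $\dot x^\gamma=\gamma\dot x$ and $\dot s^\gamma=\dot s$, and hence that $\dot F^\gamma=\dot F$. Let $n$ be the value of $|\dot F(\dot x)|$ in the extension, and put
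$$b=b_0\wedge\bv{\,|\dot F(\dot x)|=n\,}.$$
This condition is nonzero. It is $\Gamma$-invariant, because $b_0$ is invariant and forces $\dot F(\gamma\dot x)=\dot F(\dot x)$.

In the extension define, for typical $x$,
$$I(x)=\{(N,f): N\in F(x)\text{ and } f:M_x\to N\text{ is an isomorphism}\}.$$
Since $F(\gamma x)=F(x)$, each $\gamma$ induces a bijection
$$\gamma_*:I(x)\to I(\gamma x),\qquad (N,f)\mapsto(N,f\gamma^{-1}),$$
and $(\gamma\delta)_*=\gamma_*\delta_*$. Since $\Aut(M_x)=C$, the group $C$ acts freely on $I(x)$ with $|F(x)|$ orbits. Since $C$ is central, the maps $\gamma_*$ are $C$-equivariant.

By the maximum principle there is a name $\theta$ that $b$ forces to be a $C$-equivariant bijection $[n]\times C\to I(\dot x)$. Then $b$ forces $\theta^\gamma$ to be such a bijection onto $I(\gamma\dot x)$. Below $b$ we therefore have a name
$$w_\gamma=(\theta^\gamma)^{-1}\circ\gamma_*\circ\theta$$
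for an element of $\Delta_n$. It satisfies
$$(w_\gamma)^\delta\, w_\delta=(\theta^{\gamma\delta})^{-1}\gamma_*\theta^\delta\;(\theta^\delta)^{-1}\delta_*\theta=w_{\gamma\delta}.$$
An element $c\in C$ acts trivially on $\Omega$. So $\theta^c=\theta$, and $w_c$ is translation by $c$.

Represent $b$ by a $\Gamma$-invariant subset of $\Omega$. The group $\Delta_n$ is countable and belongs to the ground model, so $w_\gamma$ is represented by a measurable function $b\to\Delta_n$. The name $(w_\gamma)^\delta$ is represented by $t\mapsto w_\gamma(\delta t)$. Hence
$$w_{\gamma\delta}(t)=w_\gamma(\delta t)\,w_\delta(t)\qquad\text{and}\qquad w_c(t)=c$$
for almost every $t\in b$.

Write $\Omega=X\times\Omega'$, with $X$ the chosen coordinate. By Fubini's theorem there is $t'\in\Omega'$ such that the section of $b$ at $t'$ has positive measure and these countably many identities hold almost everywhere on it. The section is $\Gamma$-invariant and therefore conull. So $w(\gamma,x)=w_\gamma(x,t')$ is a splitting of degree $n$.
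\end{proof}

\section{Splittings and Exact Redundancy}
\label{sec:lower}

Section~\ref{sec:cover} describes finite covers of the $p$-adic projective line. Section~\ref{sec:degree} restricts the degrees of splittings, and section~\ref{sec:exact} deduces the main theorem. The first two steps take place in the ground model.

We use three published theorems. In the first two, $S$ is a finite nonempty set of primes and $\Lambda_S=\SL_2(\Z[S^{-1}])$.
\begin{itemize}
\item[(F1)] Suppose that an ergodic probability-preserving action of $\Lambda_S$ on $X$ is an inverse limit of actions on finite sets $X_j$. Then every cocycle into a countable group is cohomologous to one that factors through $\Lambda_S\times X_j$ for some $j$ \cite[Corollary B]{DIP}.
\item[(F2)] Every subgroup of finite index in $\Lambda_S$ contains the kernel of reduction modulo some integer with no prime factor in $S$ \cite{Se}.
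\item[(F3)] For an ergodic probability-preserving action of a countable group with Kazhdan's property (T), every cocycle into $\Z$ is cohomologous to zero \cite[Theorem 9.1.1]{Zi}. For $m\geq3$ the group $\SL_m(\Z[1/7])$ has property (T), being a lattice in $\SL_m(\R)\times\SL_m(\Q_7)$ \cite{BHV}.
\end{itemize}

\subsection{The Cover Lemma}
\label{sec:cover}

In the plain and area families, $\lambda\mapsto\ker\lambda$ identifies $X$ with the projective line over $\Q_p$. This is the inverse limit of the finite sets $X_j=\mathbb P^1(\Z/p^j)$.

A \emph{cover of degree $d$} is an action on $Y=X\times D$, where $|D|=d$, of the form
$$\gamma(x,y)=(\gamma x,\;w(\gamma,x)y)$$
for a cocycle $w$ into $\mathrm{Sym}(D)$. It preserves the product of the measure on $X$ with counting measure. Cohomologous cocycles give covers that are isomorphic over $X$.

\begin{lemma}[Cover Lemma]
Let $p$ be odd, and let $S$ be a finite set of primes other than $p$. Suppose that $S$ contains $2$ and every prime $q\leq d$ with $q\neq p$. Let $Y$ be a cover of degree $d$ for $\Lambda_S$.
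\begin{itemize}
\item[(a)] If $-1$ moves almost every point of $Y$, then $2h_p$ divides $d$.
\item[(b)] $Y$ has finitely many ergodic components. Each meets almost every fiber in a constant number of points, and this number divides $(p-1)p^i$ for some $i$.
\end{itemize}
\end{lemma}

\begin{proof}
By (F1) we may assume that $w$ factors through some $X_j$. It then defines an action of $\Lambda_S$ on the finite set $X_j\times D$. By (F2) this action factors through reduction modulo $p^iN$, where $i\geq j$ and $N$ has no prime factor in $S\cup\{p\}$. Reduction maps $\Lambda_S$ onto
$$\SL_2(\Z/p^i)\times\SL_2(\Z/N).$$

The second factor acts trivially on $X_j$, so it preserves each fiber. It is generated by elementary matrices, whose orders divide $N$. Every prime factor of $N$ exceeds $d$, so these matrices act trivially on a set of size $d$. The action on $X_j\times D$ thus factors through $\SL_2(\Z/p^i)$. Consequently the action on $Y$ extends to a continuous measure-preserving action of $K=\SL_2(\Z_p)$.

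Let $B\leq K$ be the group of upper triangular matrices. It is the stabilizer of a point of $X$, and it acts on the $d$ points above that point.

For (a), note that $-1$ acts trivially on $X$ and that $w(-1,x)$ is locally constant. So $-1$ moves every point of $Y$. Since $2h_p$ divides $p-1$, there is a root of unity $\zeta\in\Z_p$ of order $2h_p$. The matrix $\mathrm{diag}(\zeta,\zeta^{-1})$ generates a cyclic $2$-subgroup of $B$ whose only involution is $-1$. This subgroup therefore acts freely on the fiber, and its order divides $d$.

For (b), the group $K$ is transitive on $X$, so it has finitely many orbits on $Y$. These are the ergodic components, because $\Lambda_S$ is dense in $K$. The number of points of an orbit in a fiber is the index of an open subgroup of $B$. Since $B$ has a normal pro-$p$ subgroup of index $p-1$, this number divides $p-1$ times a power of $p$.
\end{proof}

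\subsection{The Degree Lemma}
\label{sec:degree}

\begin{lemma}[Degree Lemma]~
\begin{itemize}
\item[(a)] Every splitting for the area family has degree divisible by $h_p$.
\item[(b)] The plain family has no splitting of any degree.
\item[(c)] Every splitting for the volume family has degree divisible by $m$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $w$ be a splitting of degree $n$. For any finite quotient $W$ of $C$, the group $\Delta_n$ acts on $[n]\times W$. So $w$ gives a cover
$$Y=X\times[n]\times W$$
for $\Gamma$. The action of $\Gamma$ commutes with the translations by $W$, and each $c\in C$ acts as translation by its image in $W$.

For (a), take $W=C=\{\pm1\}$. The cover has degree $2n$, and $-1$ moves almost every point. Restrict it to $\Lambda_S$, with $S$ as in the cover lemma. Part (a) of that lemma shows that $2h_p$ divides $2n$.

For (b), recall that $p=3$. Let $T$ be any set of $k$ primes other than $3$. Map $C$ onto $W=(\Z/2)^T$ by taking the valuations at the primes of $T$ modulo two. The cover has degree $n2^k$. Choose $S\supseteq T$ as in the cover lemma, and let $\mathcal E$ be the set of $\Lambda_S$-ergodic components of $Y$. We count $\mathcal E$ in two ways.

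First, $W$ permutes $\mathcal E$. The union of the components in one $W$-orbit meets almost every fiber in at least $2^k$ points. So there are at most $n$ such orbits, and
$$|\mathcal E|\leq n2^k.$$
The stabilizer in $W$ of a component acts freely on almost every fiber of that component. By part (b) of the cover lemma its order divides $2\cdot3^i$ for some $i$. As $W$ is a $2$-group, this order is at most two.

Second, the subgroup $\GL_2(\Z[S^{-1}])$ of $\Gamma$ normalizes $\Lambda_S$ and so permutes $\mathcal E$. This action factors through the determinant, giving an action of $\Z[S^{-1}]^\times$. Restrict it to the subgroup $U\cong\Z^k$ generated by $T$. For $q\in T$ the scalar matrix $q$ has determinant $q^2$. Hence $q^2\in U$ acts on $\mathcal E$ as the basis vector of $W$ indexed by $q$, and $q^4$ acts trivially. We obtain an action of $U/U^4\cong(\Z/4)^k$ in which the subgroup of elements of order at most two acts as $W$.

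The stabilizer of a component in $(\Z/4)^k$ thus has at most one involution. It is therefore cyclic, of order at most four, and
$$|\mathcal E|\geq4^{k-1}.$$
The two counts give $n\geq2^{k-2}$. This is impossible, since $k$ was arbitrary.

For (c), identify $C=7^\Z$ with $\Z$. Adding the $n$ coordinates is a homomorphism $\Z^n\rtimes\mathrm{Sym}(n)\to\Z$. Composing it with $w$ gives a cocycle $\beta:\Gamma\times X\to\Z$ with $\beta(7I,x)=n$.

The normal subgroup $\Lambda=\SL_m(\Z[1/7])$ acts ergodically. By (F3) we can replace $\beta$ by a cohomologous cocycle that vanishes on $\Lambda$. This does not change $\beta(7I,x)$, because $7I$ acts trivially on $X$. For $g\in\Lambda$ and $\gamma\in\Gamma$ we now have, almost everywhere,
$$\beta(\gamma,gx)=\beta(\gamma g,x)=\beta\big((\gamma g\gamma^{-1})\gamma,x\big)=\beta(\gamma,x).$$
By ergodicity $\beta(\gamma,\cdot)$ is almost everywhere constant. So $\beta$ is a homomorphism $\Gamma/\Lambda\to\Z$. The determinant identifies $\Gamma/\Lambda$ with $7^\Z$ and sends $7I$ to $7^m$. Hence $m$ divides $n$.
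\end{proof}

\subsection{Exact Redundancy}
\label{sec:exact}

\begin{theorem}[Exact Redundancy]
\label{thm:exact}
The following hold in every random extension.
\begin{itemize}
\item[(a)] For $r\geq2$, every $\ODR$ selector for $\TF_r$ has an infinite value.
\item[(b)] For every odd prime $p$, every $\ODR$ selector for $\Area_p$ has a value of size at least $h_p$.
\item[(c)] For $m\geq3$, every $\ODR$ selector for $\Vol_m$ has a value of size at least $m$.
\end{itemize}
Consequently each concept in the table has exactly the redundancy shown.
\end{theorem}

\begin{proof}
Let $F$ be an $\ODR$ selector. We may assume that all its values are finite. For $\TF_2$, $\Area_p$ and $\Vol_m$, the function $x\mapsto F(M_x)$ satisfies the hypotheses of the splitting lemma for the corresponding family. So some $|F(M_x)|$ is the degree of a splitting. The degree lemma gives (b), (c) and the case $r=2$ of (a).

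For $r>2$, write $N_{\mathrm{div}}$ for the largest divisible subgroup of an abelian group $N$. For typical $x$ in the plain family put
$$F'(x)=\{N/N_{\mathrm{div}}\;:\;N\in F(M_x\oplus\Q^{r-2})\}.$$
By lemma~\ref{lem:typical} this is a finite nonempty set of copies of $M_x$. The function $F'$ is $\ODR$ and $\Gamma$-invariant. The splitting lemma again gives a splitting for the plain family, which is a contradiction.

The canonical copy lemma transfers these bounds from selectors to enumerations. Theorem~\ref{thm:upper} shows that they are attained.
\end{proof}

\begin{corollary}
The following hold in every random extension.
\begin{itemize}
\item[(a)] Every enumeration of the class of groups has an instance of infinite multiplicity.
\item[(b)] $\Area_p$ has a classification if and only if $p\equiv3\pmod4$.
\item[(c)] Every positive integer is the redundancy of a concept whose instances are countable.
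\end{itemize}
\end{corollary}

\begin{proof}
For (a), a selector for groups restricts to a selector for $\TF_2$. For (b), we have $h_p=1$ exactly when $p\equiv3\pmod 4$. For (c), use $\TF_1$, $\Area_5$ and $\Vol_m$.
\end{proof}

\section{Summary}

The reduction of classes to structure classes in set-theoretic type theory cannot provably be continued to a classification, or even to a list with finite repetition. Among torsion-free abelian groups the failure begins at rank two. In a random extension, for the concepts studied here, no definable list does better than attaching a suitable frame to each instance, and the number of repetitions this requires can be any positive integer or $\aleph_0$.

\end{document}
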